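# Sharp Rates for Bandit Optimization without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit optimization, a decision maker plays one of $K$ actions per round, observes a noisy gradient of an unknown loss at the current action frequencies, and is judged on the final frequencies. We ask what can be achieved when the loss is smooth but not convex, and measure stationarity by the Frank-Wolfe gap. With two or three actions, the optimal gap is polynomially small in the horizon $T$. For every $K\ge4$ it is of order $(\log T)^{-(K+1)/(K-3)}$, and the best deterministic policy attains $(\log T)^{-(K-1)/(K-3)}$. Both rates are tight up to powers of $\log\log T$, and the lower bounds hold with exact gradients. The proofs determine how far one must travel, in fixed dimension, to find a stationary point.

## Introduction

In many sequential allocation problems, the quality of a sequence of decisions depends on how often each was taken. Berthet and Perchet [BP17] formalized this as *bandit optimization*. The variable is the vector $p_t$ of action frequencies, the objective is an unknown function $L(p_T)$, and the feedback is an estimate of $\nabla L(p_t)$. For smooth convex losses, their Upper-Confidence Frank-Wolfe algorithm converges at rate $1/\sqrt T$, and at rate $1/T$ under further assumptions, up to logarithms. These are the familiar rates of stochastic optimization, although the variable cannot be chosen freely.

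In this work, we keep their model and remove convexity. The natural goal is then an approximately stationary point. With exact gradients and free step sizes, the Frank-Wolfe algorithm finds one at rate $1/\sqrt T$ [LJ16]. Can the frequencies of a bandit policy also be made stationary at a polynomial rate?

They can if and only if there are at most three actions. The table gives the minimax Frank-Wolfe gap, up to powers of $\log\log T$ in the second row.

| Actions | Arbitrary policies | Deterministic policies |
|---|---|---|
| $K=2,3$ | $T^{-\Theta(1)}$ | $T^{-\Theta(1)}$ |
| $K\ge4$ | $(\log T)^{-\frac{K+1}{K-3}}$ | $(\log T)^{-\frac{K-1}{K-3}}$ |

With four actions, for example, the two rates are $\log^{-5}T$ and $\log^{-3}T$. For every $K\ge4$, all deterministic policies are suboptimal, including Upper-Confidence Frank-Wolfe.

The reason is that $p_t$ travels a total distance of order at most $\log T$. Along its path, a policy can learn the loss with polynomial accuracy. The rate is therefore determined by the length of the path needed to find a stationary point. In the plane, a short curve can cut the domain in two. In higher dimension it cannot.

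Section 1 describes the problem and Section 2 the algorithm. Sections 3 and 4 give upper bounds, and Section 5 the matching lower bounds. All proofs are in the appendix.

**Notations.** The simplex of $\mathbb R^K$ is $\Delta_K$, with vertices $e_i$, and $\|\cdot\|$ is the Euclidean norm. We set $d=K-1$ and identify $H=\{x\in\mathbb R^K:\sum_ix_i=0\}$ isometrically with $\mathbb R^d$. The map $\sigma:H\to\Delta_K$ is given by $\sigma_i(x)=e^{x_i}/\sum_je^{x_j}$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $K$ and may change from line to line.

## 1. Bandit optimization without convexity

### 1.1 Problem description

At round $t$, a policy plays $\pi_t\in\{1,\dots,K\}$. Let $T_i(t)$ count the plays of action $i$, and let $p_t=(T_i(t)/t)_i$. The policy then observes a vector $\hat g_t$. As in [BP17], we assume that for every $t$, $i$ and $\delta\in(0,1)$, with probability at least $1-\delta$,

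$$|\hat g_{t,i}-\nabla_iL(p_t)|\le2\sqrt{\log(t/\delta)/T_i(t)}.\tag{1}$$

Exact gradients satisfy this condition.

The loss belongs to the class $\mathcal F_K$ of differentiable functions with $\|\nabla L(p)\|\le1$ and $\|\nabla L(p)-\nabla L(q)\|\le\|p-q\|$ on $\Delta_K$. Its *Frank-Wolfe gap* is

$$G_L(p)=\max_{q\in\Delta_K}\nabla L(p)^\top(p-q).$$

The gap vanishes exactly at first-order stationary points. It is at most $\sqrt2$ and is $3$-Lipschitz in $p$. If $L$ is convex, it bounds $L(p)-\min L$. We study

$$\mathcal R_K(T)=\inf_{\text{policies}}\ \sup_{L\in\mathcal F_K,\ \text{feedback satisfying (1)}}\mathbb E\,G_L(p_T),$$

and its analogue $\mathcal R_K^{\rm det}(T)$ for deterministic policies. Policies may know $T$. Throughout, $K$ is fixed and $T$ exceeds a constant depending on $K$.

### 1.2 Bandit feedback and walks

Since $p_{t+1}-p_t=(e_{\pi_{t+1}}-p_t)/(t+1)$, every policy satisfies

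$$\sum_{t=t_0}^{t_1-1}\|p_{t+1}-p_t\|\le\sqrt2\log(t_1/t_0).\tag{2}$$

There is a converse. A *walk* is a procedure that starts at $0\in H$ and moves along finitely many adaptively chosen segments. It has *accuracy* $\xi$ on a function $f$ if, at every point $x$ it reaches, it receives estimates of $f(x)-f(0)$ and $\nabla f(x)$ with errors at most $\xi$.

**Lemma 1.** *Any walk of length at most $\frac15\log T$ can be run by a policy with horizon $T$, so that with probability at least $1-K/T$ it has accuracy $T^{-1/5}$ on $L\circ\sigma$. Its endpoint $x$ satisfies $\|p_T-\sigma(x)\|\le4K/T$. The policy is deterministic if the walk is.*

The gradient of $L\circ\sigma$ can be small near the boundary of the simplex even when the gap is large. A known penalty corrects this.

**Lemma 2.** *For $\varepsilon\in(0,1/2]$, let*

$$f(x)=L(\sigma(x))+\sum_{i=1}^K\Big[\varepsilon\log\frac1{\sigma_i(x)}+\log\Big(1+\frac{\varepsilon^2}{\sigma_i(x)}\Big)\Big].$$

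*Then the following hold.*

1. *$\nabla f$ is $\beta$-Lipschitz, with $\beta\ge1$ depending only on $K$.*
2. *$f(x)\ge f(0)+1$ whenever $\|x\|\ge R:=C\log(1/\varepsilon)$.*
3. *If $\|\nabla f(x)\|\le\varepsilon$, then $G_L(\sigma(x))\le C\varepsilon$.*

### 1.3 Examples

Non-convex losses arise when an allocation has increasing returns, as with S-shaped responses to advertising, or when actions interfere with each other. A small gap then means that no infinitesimal reallocation brings a significant gain.

Our results concern unknown responses, for which marginal returns can only be measured at the current allocation. In the parametric examples of [BP17], estimating the parameter also reveals the gradient at other points. Our lower bounds do not apply to such families.

### 1.4 Comparison with other problems

The analyses in [BP17], and in the related model of [AD14], rely on convexity. We know of no earlier minimax analysis of non-convex losses in this model. The time scale in (2) is classical in stochastic approximation [Ben99].

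The number of *queries* needed to find a stationary point in fixed dimension is studied in [Vav93, BM20, HZ23], and recently in [ZSS26, FSP27]. Our cost is different: nearby queries are essentially free, and distant ones are expensive. Path lengths of gradient methods are studied in [GBR21], whereas we minimize over all methods.

Several ideas are borrowed.

- Our cutting phase is the cut-and-flow method of Bubeck and Mikulincer [BM20], tuned for length. It is a continuous relative of the separator method of [LTT89].
- Sampling before descending, and hiding a random path for a lower bound, go back to Aldous [Ald83]. See also [Zha06] for grids.
- The relation between the length, depth and width of our random valley appears in a heuristic discussion of query lower bounds in [BM20, Section 6.3]. An online construction of grid paths that avoid dense queries appears in [FSP27].
- Simulating a policy on a truncated instance is a standard device [CDHS20]. Lemma 10 is a discrete form of the second moment proof of Marstrand's projection theorem [Mat95].

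## 2. The Sweep-Enclose-Cut algorithm

We describe a walk on the function $f$ of Lemma 2. Divide $Q_0=[-R,R]^d$ into $n^d$ closed *cells* of side $w=2R/n$, where $n\ge2$ is a power of two. Put $\gamma=\beta dw^2$. Sides of dyadic cubes are counted in cells. To *inspect* a cell, or a face of a cell, is to visit its vertices.

The algorithm maintains a *pivot* $x$, initially $0$, and uses two routines.

> **Drop($S$).** Here $S$ is a union of inspected cells or faces.
>
> Go to the point of least estimated value among the pivot and the vertices of $S$. Then repeat the following $\lceil64\beta\gamma/\varepsilon^2\rceil$ times. If the estimated gradient has norm at most $3\varepsilon/4$, halt the whole algorithm. Otherwise move a distance $\varepsilon/(2\beta)$ in the opposite direction.
>
> The endpoint is the new pivot.

The second routine leaves the pivot unchanged and builds a set $V$ of cells, initially empty. A cell is *low* if, when this routine first inspects it, some vertex has estimated value at most that of the pivot plus $4\gamma$. A dyadic cube of side $k$ is *full* if it contains $k^{d-1}$ cells of $V$. In particular, every cell of $V$ is a full cube.

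> **Explore($v$).** Add the cell $v$ to $V$, and let $Q$ be the largest full cube containing it.
>
> Tour and inspect all cells of $Q_0$ that touch $\partial Q$. On meeting a low cell that is contained in no full cube, call Explore on it, then resume the tour. Finally, return to $v$.

Index the cells by $\{0,\dots,n-1\}^d$. A *random line* is the set of cells

$$\{(j,\lfloor a+jb\rfloor\bmod n):0\le j<n\},$$

where $a$ and $b$ are independent and uniform on $[0,n)^{d-1}$ and $[0,1]^{d-1}$.

> **Sweep-Enclose-Cut.**
>
> 1. *Sweep.* Inspect $m=\lceil n^{d/2-1}\rceil$ independent random lines, and apply Drop to their union.
> 2. *Enclose.* Call Explore on a cell containing the pivot. Apply Drop to the union of the boundaries of the maximal full cubes. Let $B$ be a maximal full cube containing the new pivot.
> 3. *Cut.* Bisect $B$ across a longest side, inspect the section, and apply Drop to it. Replace $B$ by the half containing the pivot, and repeat.
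>
> The *deterministic variant* runs only the third phase, starting from $B=Q_0$.

After the sweep, the region below the pivot is unlikely to be hit by a random line. Its volume may still be too large to explore. The second phase avoids this cost: once it has found as many low cells in a cube as there are on one face, it inspects the boundary of that cube and adds no more cells inside.

**Proposition 3.** *Suppose that the accuracy is $\varepsilon^2/4$, that $w\ge\varepsilon$ and that $\gamma<1/2$. The deterministic variant halts at a point with $\|\nabla f\|\le\varepsilon$ after a length of at most*

$$C\big(R+wn^{d-1}+w^2\varepsilon^{-1}\log n\big).$$

*For $d\ge3$, the full algorithm also halts at such a point. With probability at least $1-\varepsilon$ over the lines, its length is at most*

$$C\big(wn^{d/2}\log^2n\,\log(1/\varepsilon)+w^2\varepsilon^{-1}\log n\big).$$

## 3. Slow rates

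We first record what the usual descent argument gives for the algorithm of [BP17]. After trying each action once, it plays a minimizer of $\hat g_{t,i}-2\sqrt{3\log t/T_i(t)}$.

**Proposition 4.** *For every $L\in\mathcal F_K$, Upper-Confidence Frank-Wolfe satisfies $\min_{t\le T}\mathbb E\,G_L(p_t)\le C/\log T$.*

One could also keep the global error as the criterion. It then decays logarithmically even with three actions, and exhaustive search is essentially optimal.

**Proposition 5.** *For $K\ge3$, the minimax value of $\mathbb E\,L(p_T)-\min L$ over $\mathcal F_K$ lies between $c(\log T)^{-2/(K-2)}$ and $(\log\log T)^C(\log T)^{-2/(K-2)}$.*

## 4. Faster rates

### 4.1 Two or three actions

When $d\le2$, a section is a point or a segment. The length needed to inspect it does not grow as the grid is refined.

**Theorem 6.** *There is an absolute constant $a>0$ such that $\mathcal R_K(T)\le\mathcal R^{\rm det}_K(T)\le CT^{-a}$ for $K\in\{2,3\}$.*

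For linear losses, the gap is the average pseudo-regret of a multi-armed bandit. The usual lower bound [ACFS02] therefore rules out any exponent above $1/2$.

### 4.2 Four or more actions

**Theorem 7.** *For $K\ge4$,*

$$\mathcal R_K(T)\le\frac{(\log\log T)^C}{(\log T)^{\frac{K+1}{K-3}}},\qquad\mathcal R^{\rm det}_K(T)\le\frac{(\log\log T)^C}{(\log T)^{\frac{K-1}{K-3}}}.$$

Both bounds follow by balancing the terms of Proposition 3. Up to logarithms, an $\varepsilon$-stationary point is found within length $\varepsilon^{-(d-2)/(d+2)}$ with randomization, and $\varepsilon^{-(d-2)/d}$ without.

## 5. Lower bounds

Both results of this section hold even if the policy observes $L(p_t)$ and $\nabla L(p_t)$ exactly. They concern the best of the $T$ iterates.

### 5.1 Arbitrary policies

**Theorem 8.** *Let $K\ge4$. For every policy, there is $L\in\mathcal F_K$ such that*

$$\mathbb E\min_{t\le T}G_L(p_t)\ge c\,(\log T)^{-\frac{K+1}{K-3}}.$$

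The loss is a cone in which a valley of width $w$ follows a random spiral of length of order $\ell\asymp\log T$. Smoothness allows a depth of order $w^2$, and hence a slope of order $w^2/\ell$. The spiral always moves away from the apex, which prevents stationary points from forming on the rim of the valley. A policy finds a shortcut with probability $O(\ell^2w^{d-2})$, and this determines $w$.

### 5.2 Deterministic policies

**Theorem 9.** *Let $K\ge4$. For every deterministic policy, there is $L\in\mathcal F_K$ such that*

$$\min_{t\le T}G_L(p_t)\ge c\,(\log T)^{-\frac{K-1}{K-3}}.$$

Here the spiral is built in response to the policy. It moves outwards quickly through the shells that have been heavily explored. It then suffices that $\ell w^{d-2}$ be small, so the valley can be wider.

## 6. Discussion

For convex losses, the lower bounds of [BP17] come from noise. Without convexity and with at least four actions, exact gradients and the feedback (1) give the same exponents. The difficulty lies in the link between the variable and the past actions. Both exponents tend to $1$ as $K$ grows, so the exponent in Proposition 4 is the best one valid for every $K$.

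We have not determined the polynomial exponent for $K=3$, the exact powers of $\log\log T$, or the dependence of the constants on $K$.

## Appendix A. Proofs

### A.1 From policies to walks

**Proof of Lemma 1.** Parametrize the walk by arclength as $x(s)$, and set

$$W_i(s)=\sqrt T\exp(s+x_i(s)).$$

Since $|x_i'|\le1$, each $W_i$ is nondecreasing and lies in $[\sqrt T,T^{9/10}]$. The policy can therefore play so that its vector of counts passes through every value of $\lceil W(s)\rceil$.

For nonzero nonnegative vectors $N$ and $W$,

$$\big\|N/\|N\|_1-W/\|W\|_1\big\|\le2\|N-W\|_1/\|W\|_1.\tag{3}$$

As $W(s)$ is proportional to $\sigma(x(s))$, the corresponding frequencies are within $2/\sqrt T$ of $\sigma(x(s))$.

Apply (1) with $\delta=T^{-2}$ and take a union bound. With probability at least $1-K/T$, for every $s$, the feedback $\hat g(s)$ received at the counts $\lceil W(s)\rceil$ is within $CT^{-1/4}\sqrt{\log T}$ of $\nabla L(\sigma(x(s)))$. Estimate the gradient of $L\circ\sigma$ by $D\sigma^\top\hat g(s)$, and its increments by integrating this estimate along the walk. Since $\|D\sigma\|\le1$, all errors are at most $CT^{-1/4}\log^{3/2}T\le T^{-1/5}$.

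When the walk ends at $x$, play until the counts are $\lceil(T-K)\sigma(x)\rceil$, and then arbitrarily. By (3), $\|p_T-\sigma(x)\|\le2K/(T-K)\le4K/T$. ∎

**Proof of Lemma 2.** The penalty is $\sum_i\psi(u_i)$, where $u_i=\log(1/\sigma_i)\ge0$ and $\psi(u)=\varepsilon u+\log(1+\varepsilon^2e^u)$. The first two derivatives of $\sigma$, $u_i$ and $\psi$ are bounded uniformly in $\varepsilon$. This proves the first claim.

For $x\in H$, we have $\max_iu_i\ge\max_ix_i-\min_ix_i\ge\|x\|/\sqrt K$. Hence $f(x)-f(0)\ge\|x\|/\sqrt K-2\log(1/\varepsilon)-C$, which proves the second.

For the third, put $p=\sigma(x)$, $g=\nabla L(p)$, $v_i=\varepsilon^2/(\varepsilon^2+p_i)$ and $B=\sum_i(\varepsilon+v_i)\le2K$. As a function on $\mathbb R^K$, $f$ is invariant along $(1,\dots,1)$. Its gradient thus lies in $H$, and

$$\partial_if=p_i(g_i-g^\top p+B)-\varepsilon-v_i.$$

If $\|\nabla f\|\le\varepsilon$, then $p_i(g_i-g^\top p+B)\ge v_i>0$ for all $i$. This gives $G_L(p)\le B$. It also gives $v_i\le(2+2K)p_i\le(2+2K)\varepsilon^2/v_i$. Therefore $v_i\le C\varepsilon$ and $B\le C\varepsilon$. ∎

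### A.2 Upper bounds

For a set $A$ of cells, let $h(A)$ be the probability that a random line contains one of them.

**Lemma 10.** *If every dyadic cube of side $k$ contains at most $k^{d-1}$ cells of $V$, then $h(V)\ge c|V|/(n^{d-1}\log n)$.*

*Proof.* Let $X$ count the cells of $V$ on the line. For each $j$, the point $a+jb\bmod n$ is uniform and independent of $b$. Hence $\mathbb EX=|V|n^{1-d}$.

Condition on the line containing the cell $(j,z)$. A cell $(j',z')$ with $|j'-j|=k\ge1$ is then on the line with probability at most $k^{1-d}$. This probability is zero unless each coordinate of $z'$ is within cyclic distance $k+1$ of that of $z$. The possible cells with $2^i\le k<2^{i+1}$ thus lie in $O(1)$ dyadic cubes of side $2^i$, and contribute $O(1)$ to the conditional mean of $X$.

It follows that $\mathbb EX^2\le C\log n\cdot\mathbb EX$. We conclude with $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

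**Proof of Proposition 3.** Estimation errors are at most $\min(\varepsilon,\gamma)/4$. In particular, $\|\nabla f\|\le\varepsilon$ when the algorithm halts.

*The routine Drop.* At the start of a step, the derivative of $f$ in the direction of motion is at most $-\varepsilon/2$. By smoothness, $f$ is nonincreasing along the step and decreases by at least $\varepsilon^2/(8\beta)$. A complete descent therefore lowers $f$ by at least $8\gamma$. Its length is $O(w^2/\varepsilon)$, since $w\ge\varepsilon$.

Any point $z$ of a cell or face is the mean of a random vertex $Z$ of that cell or face, and

$$\mathbb Ef(Z)\le f(z)+\tfrac\beta2\mathbb E\|Z-z\|^2\le f(z)+\gamma.\tag{4}$$

Say that the pivot $x$ is *trapped* in a closed set $\Omega$ if $x\in\Omega$ and $f>f(x)+2\gamma$ on $\partial\Omega$. Initially it is trapped in $Q_0$.

Suppose that $x$ is trapped in $\Omega$, that $S\subset\Omega$, and that Drop($S$) does not halt. The descent starts in $\Omega$ at a value at most $f(x)+\gamma/2$, so it never meets $\partial\Omega$. By (4), the starting value is also at most $\min_Sf+3\gamma/2$. The new pivot $x'$ therefore satisfies

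$$x'\in\Omega,\qquad f\ge f(x')+6\gamma\ \text{ on }S\cup\partial\Omega.\tag{5}$$

*Cut.* Suppose that the pivot is trapped in a dyadic cube of side $k$. By (5), it is trapped in each successive half. By (4), it cannot be trapped in a single cell. The algorithm thus halts within $d\log_2k$ cuts.

In a box of longest side $k'$, inspection and travel cost $O(wk'^{\,d-1}+wk')$. These costs are dominated by a geometric series, so the phase has length

$$O(wk+wk^{d-1}+w^2\varepsilon^{-1}\log n).\tag{6}$$

Taking $k=n$ proves the first assertion. From now on $d\ge3$.

*Sweep.* Each coordinate of a line wraps around at most once. The inspections and travel therefore have length $O(wmn)$.

Order the cells by the minimum of $f$ on them. Let $A$ be the set of cells whose minimum is strictly below that of every sampled cell. We claim that with probability at least $1-\varepsilon$,

$$h(A)\le q:=\log(1/\varepsilon)/m.\tag{7}$$

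We may assume $q<1$. Consider the shortest initial segment of the order with $h\ge q$. All lines miss it with probability at most $(1-q)^m\le\varepsilon$. If some line meets it, then $A$ is a strictly shorter initial segment, which proves (7).

*Enclose.* Let $x$ be the pivot after the sweep. A low cell contains a value at most $f(x)+9\gamma/2$, and so does the initial cell. By (5), every sampled cell has minimum at least $f(x)+6\gamma$. Hence $V\subset A$.

A cell is added to $V$ only if no cube containing it is full. Thus $V$ satisfies the assumption of Lemma 10, and (7) gives

$$|V|\le Cn^{d/2}\log n\,\log(1/\varepsilon).\tag{8}$$

A cube is toured at most once, when it becomes full. If its side is $k$, the cells touching its boundary form a connected set of size $O(k^{d-1})$. The tour therefore has length $O(wk^{d-1})$, excluding recursive calls. There are at most $|V|/k^{d-1}$ full cubes of side $k$. All tours together have length $O(w|V|\log n)$.

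Let $\Omega$ be the final union of the full cubes. Every maximal full cube has been toured. A point of $\partial\Omega\setminus\partial Q_0$ lies in a cell that touches such a cube and is not contained in $\Omega$. This cell was inspected and is not low, since otherwise it would have been added to $V$. By (4), $f>f(x)+5\gamma/2$ on it. Therefore $x$ is trapped in $\Omega$.

By (5), the next pivot is trapped in a maximal full cube. Its side satisfies $k^{d-1}\le|V|$. Together with (6), this bounds the total length by

$$O(wmn+w|V|\log n+w^2\varepsilon^{-1}\log n),$$

and (8) completes the proof. ∎

**Proof of Theorems 6 and 7.** Choose $n$ so that $w\in[w_0,2w_0)$, with $w_0$ as below. For small $\varepsilon$, Proposition 3 gives the following lengths.

| Case | $w_0$ | Length |
|---|---|---|
| $d\le2$, deterministic | $\varepsilon$ | $O(\log(1/\varepsilon))$ |
| $d\ge3$, deterministic | $\varepsilon^{1/d}$ | $\varepsilon^{-\frac{d-2}{d}}\log^C(1/\varepsilon)$ |
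| $d\ge3$, randomized | $\varepsilon^{2/(d+2)}$ | $\varepsilon^{-\frac{d-2}{d+2}}\log^C(1/\varepsilon)$ |

In the first case, take $\varepsilon=T^{-a}$ with $a<1/10$ small enough. In the others, take $\varepsilon$ equal to the corresponding bound of Theorem 7, with a large enough power of $\log\log T$. The length is then at most $\frac15\log T$, and $T^{-1/5}\le\varepsilon^2/4$.

Run the walk by Lemma 1, adding the known penalty to the estimates. Stop it if it exhausts its length budget or if an instruction is undefined. Outside an event of probability at most $\varepsilon+K/T$, it halts at a point with $\|\nabla f\|\le\varepsilon$. Lemma 2 then gives

$$\mathbb E\,G_L(p_T)\le C\varepsilon+12K/T+\sqrt2(\varepsilon+K/T)\le C\varepsilon.\qquad∎$$

**Proof of Proposition 4.** Let $\eta_t=\nabla_{\pi_{t+1}}L(p_t)-\min_i\nabla_iL(p_t)\le2$. By smoothness,

$$\frac{G_L(p_t)}{t+1}\le L(p_t)-L(p_{t+1})+\frac{\eta_t}{t+1}+\frac1{(t+1)^2}.$$

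For $t\ge K$, (1) and the selection rule give $\eta_t\le4\sqrt{3\log t/n_t}$ with probability at least $1-K/t^2$, where $n_t=T_{\pi_{t+1}}(t)\le t$. On this event, $\eta_t/(t+1)\le Cn_t^{-5/4}$. Each value of $n_t$ occurs at most $K$ times. Hence $\sum_{t\le T}\mathbb E\,G_L(p_t)/(t+1)\le C$, and the result follows. ∎

In all lower bounds, we identify $p\in\Delta_K$ with $x=p-(1/K,\dots,1/K)\in H$, and extend functions from $H$ to $\mathbb R^K$ by orthogonal projection. The simplex then contains the ball $\{\|x\|\le1/K\}$.

We also fix a smooth nonincreasing function $\phi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[3/4,\infty)$, with $\phi'\le-c$ wherever $1/8\le\phi\le7/8$.

**Proof of Proposition 5.** Mix a minimizer of $L$ with the uniform vector, giving the latter weight $\varepsilon$. The result is an $O(\varepsilon)$-optimal point $\sigma(x)$ with $\|x\|\le C\log(1/\varepsilon)$. Inspect a whole grid of mesh of order $\sqrt\varepsilon$ on a cube of this size, and return to the best vertex. By (4), applied to $L\circ\sigma$, the error is $O(\varepsilon)$. The length is $O(\varepsilon^{-(d-1)/2}\log^d(1/\varepsilon))$, and Lemma 1 gives the upper bound.

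For the lower bound, let $L(x)=-cw^2\phi(\|x-z\|^2/w^2)$, with $z$ uniform in the ball of radius $1/K$. By (2), the trajectory of the policy on the zero function is covered by $O(w^{-1}\log T)$ balls of radius $w$. It comes within $w$ of $z$ with probability $O(w^{d-1}\log T)$. Otherwise it is also the trajectory on $L$, and the error is $cw^2$. Take $w=c(\log T)^{-1/(d-1)}$. ∎

### A.3 Spirals and valleys

Let $d\ge3$, let $\ell\ge10$ be an integer, and put $\kappa=1/(16K)$. The width $w$ is always smaller than a suitable constant. Fix smooth nondecreasing functions $\rho,\theta,\lambda$ such that:

- $\rho(s)=s$ for $s\le3$, and $\rho(s)=4$ for $s\ge4$;
- $\theta(s)=0$ for $s\le1$, and $\theta(s)=\pi s/2$ for $s\ge2$;
- $\lambda:[0,1]\to[0,1]$ equals $0$ near $0$ and $1$ near $1$.

Take *control points* $U_j=(\zeta_j,y_j)\in[0,2]\times[0,1]^{d-2}$ for $0\le j\le\ell$, with $U_j=0$ for $j\le4$ and $\zeta_j$ nondecreasing. On $[j,j+1]$, put

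$$(\zeta(s),y(s))=(1-\lambda(s-j))U_j+\lambda(s-j)U_{j+1}.$$

The associated *spiral* is

$$\Gamma(s)=r(s)\frac{(\cos\theta(s),\sin\theta(s),y(s))}{\sqrt{1+\|y(s)\|^2}},\qquad r(s)=\kappa\big(\rho(s)+s/\ell+\zeta(s)\big).$$

We have $r\le7\kappa$ and $r'\ge\kappa/\ell$, and the first three derivatives of $\Gamma$ are bounded by $C$.

*Arc $j$* is $\Gamma[j,j+1]$. It depends only on $U_j$ and $U_{j+1}$. Arc $0$ is a straight segment from the origin, and we extend $\Gamma$ and $r$ linearly to $[-1/2,0]$. The spiral is *separated* if arcs $j$ and $j'$ are more than $3w$ apart whenever $j'\ge\max(j+2,5)$.

**Lemma 11.** *To each separated spiral one can associate $L\in\mathcal F_K$ with the following properties.*

1. *$G_L\ge cw^2/\ell$ at every point at distance at least $w$ from the last arc.*
2. *If $j\le\ell-1$ and $x$ is at distance at least $w$ from $\Gamma[j,\ell]$, then $L(x)$ and $\nabla L(x)$ are determined by $U_0,\dots,U_j$.*

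*Proof.* For $s<s'$ with $s\le2$ or $s'\le s+3$, we claim that

$$\|\Gamma(s)-\Gamma(s')\|\ge c\min(1,s'-s).\tag{9}$$

If $s'\le1$, both points lie on the straight part. If $s'>1$ and $s\le2$, compare their norms. If $2<s<s'\le s+3$, their projections on the first two coordinates have norm at least $c$, and their arguments differ by $\pi(s'-s)/2\le3\pi/2$. This proves (9), and in particular $\|\Gamma'\|\ge c$. Separation covers all other pairs.

Let $D(x)=\operatorname{dist}(x,\Gamma[0,\ell])$, and suppose $D(x)<w$. By (9) and separation, the parameters $s\in[-1/2,\ell]$ with $\|x-\Gamma(s)\|\le3w/2$ lie in an interval of length $O(w)$. On that interval, $\|x-\Gamma(s)\|^2$ is strictly convex. There is therefore a unique nearest parameter $s(x)$, continuous in $x$.

Where $s=s(x)<\ell$, the implicit function theorem gives

$$(x-\Gamma(s))^\top\Gamma'(s)=0,\qquad\nabla s=\frac{\Gamma'(s)}{\|\Gamma'(s)\|^2-(x-\Gamma(s))^\top\Gamma''(s)}.$$

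Thus the first two derivatives of $s(x)$ are bounded, and

$$\nabla s^\top\Gamma'(s)\in[1/2,2],\qquad x^\top\Gamma'(s)=r(s)r'(s).\tag{10}$$

Moreover, $\nabla(D^2)=2(x-\Gamma(s_+))$, where $s_+=\max(s,0)$. This gradient is locally $C$-Lipschitz.

Let $\chi$ be a smooth cutoff with bounded derivatives, equal to $1$ for $s\le\ell-1$ and to $0$ for $s\ge\ell-1/2$. Put $\Phi=\chi(s(x))\phi(D^2/w^2)$ where $D<w$, and $\Phi=0$ elsewhere. Define

$$F(x)=(1-\Phi(x))\|x\|-\Phi(x)\big(1+r(s(x))\big).$$

Since $\Phi=1$ on $\{\|x\|\le w/2\}$, the singularity of the norm is removed. The bounds above show that $\nabla F$ is $O(1/w)$ and is $O(1/w^2)$-Lipschitz. Hence $L=cw^2F\in\mathcal F_K$.

For the second property, either $D(x)\ge w$, in which case $F$ is the norm near $x$, or $s(x)<j$. In both cases only $U_0,\dots,U_j$ are involved.

For the first property, suppose that $D(x)\ge w$. Then $\nabla F=x/\|x\|$, and the feasible point $-x/(K\|x\|)$ shows that $G_F(x)\ge1/K$.

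It remains to treat $D(x)<w$ and $s=s(x)<\ell-1$. Here $\|x\|\le1/(2K)$, so $G_F(x)\ge\|\nabla F(x)\|/(2K)$. We have

$$\nabla F=(1-\Phi)\frac x{\|x\|}-\Phi\,r'\nabla s+A\,(x-\Gamma(s_+)),$$

where $A=-2w^{-2}\phi'(D^2/w^2)(\|x\|+1+r)\ge0$, and the first term is zero near the origin. There are four cases.

- *$1/8\le\Phi\le7/8$.* Then $D\ge w/2$. The last term has norm at least $c/w$, and the others are bounded.
- *$\Phi>7/8$.* We have $r\le2\|x\|$. For $r\ge2w$ this follows from $\|x\|\ge r-w$, and otherwise from the straightness of arc $0$. Also $(x-\Gamma(s_+))^\top\Gamma'\le0$. By (10), $\nabla F^\top\Gamma'\le r'(\frac14-\frac7{16})=-\frac3{16}r'$.
- *$\Phi<1/8$ and $r\ge w$.* Then $s>0$ and $\|x\|\le2r$. By (10), $\nabla F^\top\Gamma'\ge r'(\frac7{16}-\frac14)=\frac3{16}r'$.
- *$\Phi<1/8$ and $r<w$.* On the straight part, $\|r'\nabla s\|=1$ and $(x-\Gamma(s_+))^\top x\ge0$. Hence $\nabla F^\top x/\|x\|\ge3/4$.

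In every case $\|\nabla F\|\ge c/\ell$, as required. ∎

**Lemma 12.** *Let $j\ge5$. Suppose that $U_j$ and $U_{j+1}$ are independent and uniform on $I_j\times[0,1]^{d-2}$ and $I_{j+1}\times[0,1]^{d-2}$, where $I_j,I_{j+1}\subset[0,2]$ are intervals of length at least $h$. Then arc $j$ comes within $5w$ of a given point with probability at most $Cw^{d-2}\min(1,w/h)$.*

*Proof.* Near the possible positions of the arc, the coordinates $(r,\theta,y)$ are $C$-Lipschitz functions of the point. The angle of the given point therefore determines $s_0\in[j,j+1]$ such that any approach within $5w$ occurs at a parameter $s_0+O(w)$. Such an approach forces $(\zeta(s_0),y(s_0))$ into a fixed cube of side $O(w)$. One of the two interpolation weights at $s_0$ is at least $1/2$. Conditioning on the other control point gives the bound. ∎

### A.4 Lower bounds

Both proofs divide time in the same way. Let $c_0=2\kappa/\sqrt d$. For $j\ge2$, arc $j$ lies in the set $\Sigma_j$ of points whose projection on the first two coordinates has norm at least $c_0$ and argument in $[\pi j/2,\pi(j+1)/2]$. These sets do not depend on the control points, and $\operatorname{dist}(\Sigma_j,\Sigma_{j+2})\ge c_0$.

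Group the rounds $t\le T$ by the value of $\lfloor8c_0^{-1}\log t\rfloor$. Call the nonempty groups *stages*, number them $1,\dots,N$, and set $\ell=4N+6\le C\log T$. By (2), the points of a stage lie on a path of length at most $c_0/4$. In particular, they are covered by $O(1/w)$ balls of radius $w$.

Given the first point of stage $k$, choose $j_k\in\{4k+2,4k+4\}$ so that this point is at distance at least $c_0/2$ from $\Sigma_{j_k}$. The whole stage then stays more than $w$ away from arc $j_k$.

In the *simulated run*, the feedback during stage $k$ is computed from $U_0,\dots,U_{j_k}$ alone. We use the formulas of Lemma 11 for the truncated spiral, and answer zero wherever they are undefined. Consider the condition:

> $(\ast)$ The spiral is separated and, for every $k$, all simulated points of stage $k$ are more than $w$ away from the arcs $j>j_k$.

Under $(\ast)$, the second property of Lemma 11 and induction on $t$ show that the simulated run is the true run on $L$. Every point is then more than $w$ away from the last arc, so

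$$\min_{t\le T}G_L(p_t)\ge cw^2/\ell.\tag{11}$$

**Proof of Theorem 8.** For $j\ge5$, draw the $U_j$ independently and uniformly from $[(j-1)/\ell,j/\ell]\times[0,1]^{d-2}$.

The possible radii of arc $j\ge5$ lie in an interval of length $3\kappa/\ell$, which shifts by $2\kappa/\ell$ with each increment of $j$. At most $C(1+\ell w)$ of these arcs can therefore come within $5w$ of a given point. By Lemma 12, the sum of the probabilities that they do so is at most

$$C(1+\ell w)w^{d-2}\min(1,\ell w)\le C\ell w^{d-1}.\tag{12}$$

Condition on $U_0,\dots,U_{j+1}$, cover arc $j$ by $O(1/w)$ balls of radius $w$, and apply (12) to the arcs $j'\ge\max(j+2,5)$. Summing over $j$ shows that separation fails with probability at most $C\ell^2w^{d-2}$.

Next fix the internal randomness of the policy, and reveal control points only when the simulation needs them. The index $j_k$ is determined by the feedback before stage $k$. The points of stage $k$ are determined by $U_0,\dots,U_{j_k}$. Given these, the later control points remain independent and uniform. By (12), stage $k$ comes within $w$ of an arc $j>j_k$ with probability at most $C\ell w^{d-2}$.

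Hence $(\ast)$ fails with probability at most $C\ell^2w^{d-2}$. This is at most $1/2$ for $w=c\ell^{-2/(d-2)}$. Set $L=0$ when the spiral is not separated. By (11), the expectation of $\min_tG_L(p_t)$ over the policy and the control points is at least $c\ell^{-(d+2)/(d-2)}$. The same bound therefore holds for some fixed $L$. ∎

**Proof of Theorem 9.** Let $w=c\ell^{-1/(d-2)}$, with $c$ small. We construct control points satisfying $(\ast)$. The bound (11) is then $c\ell^{-d/(d-2)}$, which is the claim.

*Obstacles.* We maintain a finite set of points called obstacles, initially empty. It is updated $N+1\le\ell$ times. Each update adds a $w$-net of the points of one stage and of at most six arcs. This is at most $C_1/w$ points, where $C_1$ depends only on $K$.

For each obstacle $x$, spread a mass $w/\ell$ uniformly over the interval of center $\|x\|/\kappa$ and half-length $10w/\kappa$. Let $\nu$ be the resulting measure. Its mass is at most $C_1$, and each update adds at most $C_1/\ell$. Define

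$$v_\nu(z)=\sup_{a\ge0}\Big\{\frac{\nu([z-a,z+a])}{12C_1}-\frac a2\Big\}\ge0.$$

This function is $\frac12$-Lipschitz in $z$. An update increases it by an amount between $0$ and $1/\ell$.

Wherever $v_\nu>0$, the centered maximal function of $\nu$ exceeds $3C_1$. The Hardy-Littlewood inequality states that this maximal function exceeds $u$ on a set of measure at most $3\nu(\mathbb R)/u$. Thus $\{v_\nu>0\}$ has measure at most $1$.

*Radial intervals.* For $j\ge5$, we will choose $\zeta_j\in I_j=[a_j,a_{j+1}]$. Starting from $a_5=0$, these intervals are defined successively, using the current measure $\nu$, by

$$z_j=4+j/\ell+a_j,\qquad h_j=1/\ell+v_\nu(z_j),\qquad a_{j+1}=a_j+h_j.$$

The intervals $[z_j,z_j+h_j-1/\ell)$ are disjoint. By the Lipschitz property and monotonicity in $\nu$, they all lie in $\{v_\nu>0\}$ for the latest $\nu$. Hence $\sum_jh_j\le2$. By induction, the constraint $\zeta_j\le2$ holds throughout, and so does the bound on the size of each update.

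We have $z_{j+1}-z_j=h_j+1/\ell$, and at most one update will occur between the definitions of $h_j$ and $h_{j+1}$. The properties of $v_\nu$ therefore give

$$h_j/3\le h_{j+1}\le Ch_j.$$

On arc $j$, the quantity $r/\kappa$ lies in $J_j=[z_j,z_{j+2}]$, whose length is between $h_j$ and $Ch_j$. If at most one update has occurred since $h_j$ was defined, the definition of $v_\nu$ gives $\nu(J_j)\le Ch_j$.

An obstacle that arc $j$ could approach within $5w$ contributes at least $c(w/\ell)\min(1,h_j/w)$ to $\nu(J_j)$. Draw $U_j$ and $U_{j+1}$ independently and uniformly from their ranges. By Lemma 12, the arc comes within $5w$ of some obstacle with probability at most

$$Cw^{d-2}\min(1,w/h_j)\cdot\frac{\ell\,\nu(J_j)}{w\min(1,h_j/w)}\le C\ell w^{d-2}.\tag{13}$$

*Induction over stages.* Call an arc $j\ge5$ *clear* if it is more than $3w$ away from all arcs $j'\le j-2$ and from the points of all stages $k$ with $j_k<j$. Add an empty stage $0$ with $j_0=4$, and declare arc $4$ clear. At the start of stage $k$, we maintain three properties:

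- the control points up to $j_k$ and the intervals up to $j_k+1$ are fixed;
- the arcs $5\le j<j_k$ are clear;
- arc $j_k$ is clear with probability at least $1/2$ over a uniform choice of $U_{j_k+1}$.

They hold for $k=0$, with $I_5$ defined from $\nu=0$.

Simulate stage $k$. Since the policy is deterministic, this determines the first point of the next stage, and thus $j_{k+1}\le j_k+6$. Update the obstacles with the points of stage $k$ and the arcs $j<j_k$ not yet covered. Define the intervals up to $j_{k+1}+1$, and draw $U_{j_k+1},\dots,U_{j_{k+1}+1}$ independently and uniformly from their ranges.

An arc $j$ with $j_k<j\le j_{k+1}$ can fail to be clear in two ways. It may come within $5w$ of an obstacle, which is controlled by (13). Or it may come within $3w$ of one of the at most five arcs $j'$ with $j_k\le j'\le j-2$. Condition on these arcs, cover them by $O(1/w)$ balls of radius $w$, and apply Lemma 12 with $h=1/\ell$. This second event also has probability $O(\ell w^{d-2})$.

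By the choice of $w$, each such arc fails with probability at most $1/20$. By Markov's inequality, with probability at least $9/10$, the conditional failure probability of arc $j_{k+1}$ given $U_0,\dots,U_{j_{k+1}}$ is at most $1/2$. Thus, with probability at least

$$\tfrac12-\tfrac5{20}-\tfrac1{10}>0,$$

the control points up to $j_{k+1}$ satisfy all three properties. We fix such a choice.

After stage $N$, perform the same step with $j_{N+1}=\ell$, omitting the index $\ell+1$ and the third property. All arcs $j\ge5$ are then clear, which implies $(\ast)$. ∎
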